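# Weak closedness in all subgames implies existence: Nash equilibria and $\alpha$-well-posedness for convex games in reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider games with finitely many players and bounded closed convex strategy sets in reflexive Banach spaces. Each cost is convex and continuous in the player's own strategy, and jointly continuous on finite dimensional subspaces. We prove that such a game has a Nash equilibrium whenever the possibly empty equilibrium sets of its closed convex subgames are sequentially weakly closed. Neither monotonicity nor weak continuity is assumed. In particular, a game without equilibria has a subgame with infinitely many. We then consider a compact metric parameter space and costs that are uniformly continuous on bounded sets. We give a necessary and sufficient condition for parametric games, and for optimization problems with Nash equilibrium constraints, to be $\alpha$-well-posed in the generalized sense under all bounded Mosco continuous constraints. For quadratic games in Hilbert spaces and strong convergence, the condition is weighted strong monotonicity up to a compact perturbation.

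**Keywords** Nash equilibrium · existence · variational inequality · $\alpha$-well-posedness · optimization problem with Nash equilibrium constraints

**Mathematics Subject Classification** 49K40 · 49J40 · 47J20 · 91A10

## 1 Introduction

An optimization problem constrained by an equilibrium problem ([7, 18, 20]) is meaningful only if the lower level has solutions. It can be treated by approximation only if these solutions are stable. In infinite dimensional spaces both properties can fail, even for polynomial games on balls.

Let $X$ be a metric space and $E=E_1\times\dots\times E_n$ be a product of real reflexive Banach spaces. Given real functions $f,J_1,\dots,J_n$ on $X\times E$ and set-valued mappings $Q_i$ from $X$ to $E_i$, the optimization problem with Nash equilibrium constraints is

$$\text{(OPNEC)}\qquad \min_{x\in X}\ \min_{u\in T(x)} f(x,u).$$

Here $T(x)$ is the set of Nash equilibria of the game in which player $i$ minimizes $J_i(x,u)$ with respect to $u_i\in Q_i(x)$.

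Lignola and Morgan [17, 18] introduced $\alpha$-well-posedness for Nash equilibria and for (OPNEC). Their metric characterizations [18, Theorems 3.1 and 3.2] include the existence of approximate equilibria among the conditions. Their classes of well-posed problems [18, Proposition 3.4, Theorems 4.3 and 4.4] rest on the monotonicity of an associated variational inequality, and they propose developing the theory without that inequality. Two questions arise. Does a stability property by itself force equilibria to exist? Which games are well-posed, whatever the constraints?

Our main result answers the first question when stability is required in all subgames. Let the strategy sets be bounded, closed and convex. Let each cost be convex and continuous in the player's own strategy, and jointly continuous on finite dimensional subspaces. Theorem 3.2 states:

> *If, in every closed convex subgame, the weak limit of any weakly convergent sequence of Nash equilibria is a Nash equilibrium, then the game has a Nash equilibrium.*

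The hypothesis concerns only exact equilibria, and a subgame with no equilibria satisfies it. Thus uniqueness, finiteness, or a compactness estimate for the equilibria of subgames implies existence.

The classical existence theorems use one of several structures:

- semicontinuity of the Nikaido–Isoda function [11, 22];
- the zero-sum property;
- monotonicity [12], see also [6];
- pseudomonotonicity in the sense of Brezis [4].

Each of them makes the equilibrium sets of all subgames weakly closed. Within our standing assumptions, this common consequence is therefore already sufficient (Remark 3.2).

The closest results that we know for product sets assume weighted forms of monotonicity or pseudomonotonicity [1, 15]. The nonmonotone results in [2, 10] are finite dimensional, and the equilibria in [14] are finitely additive mixed strategies. Reny's theorem [23] allows discontinuous games and is not contained in ours. However, its hypothesis makes limits of approximate equilibria into equilibria, which our hypothesis does not do (Example 3.2). For the same reason, one cannot simply pass to the limit along equilibria of finite dimensional subgames. We instead construct a sequence of exact equilibria of a single subgame, using an auxiliary player who ranks the others.

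We answer the second question for costs that are uniformly continuous on bounded sets. Well-posedness in the generalized sense on all fixed bounded constraints is equivalent to a compactness condition expressed player by player. For compact $X$, it is also equivalent to the corresponding well-posedness of all parametric problems and all problems (OPNEC) with bounded Mosco continuous constraints. For convex minimization, a link of this kind between Tikhonov and Hadamard well-posedness is due to Lucchetti and Patrone [19]. See [8, 25] for metric characterizations in other settings.

Section 2 contains notation and preliminary facts, and Sect. 3 the existence theorem. Sections 4 and 5 treat $\alpha$-well-posedness for Nash equilibrium problems and for (OPNEC), respectively.

## 2 Preliminary definitions and results

Let $N=\{1,\dots,n\}$ and equip $E$ with the maximum norm. We write $s$ and $w$ for the strong and weak topologies, and $\to$ and $\rightharpoonup$ for the corresponding convergences. The profile obtained from $u$ by replacing $u_i$ with $y$ is $(y,u_{-i})$.

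A *box* is a product $K=K_1\times\dots\times K_n$ of nonempty bounded closed convex sets $K_i\subseteq E_i$. Every box is weakly compact and weakly sequentially compact. A box is *finite* if each $K_i$ is the convex hull of finitely many points. For a finite box $C$ and $v\in E$, let $C\vee v$ be the box with factors $\operatorname{conv}(C_i\cup\{v_i\})$. In particular, $[u,v]=\{u\}\vee v$ is a product of possibly degenerate segments.

Until Sect. 5 there is no parameter. The costs $J_i:E\to\mathbb R$ always satisfy:

(H1) for every $u\in E$, the function $J_i(\cdot,u_{-i})$ is convex and continuous on $E_i$;

(H2) $J_i$ is continuous on every finite dimensional subspace of $E$.

We denote by $\Gamma(K)$ the game with these costs and strategy sets $K_i$. It is a *subgame* of $\Gamma(Y)$ if $K\subseteq Y$. Put

$$r(u,K)=\max_{i\in N}\ \sup_{y\in K_i}\big(J_i(u)-J_i(y,u_{-i})\big).$$

The set of Nash equilibria of $\Gamma(K)$ is $\mathcal N(K)=\{u\in K: r(u,K)=0\}$. Clearly,

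$$\mathcal N(K)\cap K'\subseteq\mathcal N(K')\quad\text{for every box }K'\subseteq K.\tag{1}$$

For $\alpha\ge0$ and $\varepsilon>0$, let $N_{\alpha,\varepsilon}(K)$ be the set of $u\in K$ such that

$$J_i(u)\le J_i(y,u_{-i})+\frac\alpha2\|y-u_i\|^2+\varepsilon\qquad\forall\,y\in K_i,\ \forall\,i\in N.$$

**Definition 2.1** [17, 18] *A sequence $(u^m)$ is $\alpha$-approximating for $\Gamma(K)$ if $u^m\in N_{\alpha,\varepsilon_m}(K)$ for some $\varepsilon_m\to0$.*

**Definition 2.2** [17, 18] *Let $\sigma\in\{s,w\}$. The game $\Gamma(K)$ is $\alpha$-well-posed in the generalized sense with respect to $\sigma$ if $\mathcal N(K)\neq\emptyset$ and every $\alpha$-approximating sequence has a subsequence $\sigma$-converging to a point of $\mathcal N(K)$. It is $\alpha$-well-posed if, in addition, $\mathcal N(K)$ is a singleton. When $\sigma$ is not mentioned, $\sigma=s$.*

The Kuratowski measure $\mu(Z)$ is the infimum of the numbers $\delta>0$ such that $Z$ has a finite cover by sets of diameter less than $\delta$. We put $\operatorname{diam}\emptyset=\mu(\emptyset)=0$.

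We use two facts about continuous convex functions $\varphi,\psi$ on $E_i$ [9]. First, $\partial(\varphi+\psi)=\partial\varphi+\partial\psi$. Second, $z\in K_i$ minimizes $\varphi$ on $K_i$ if and only if

$$\text{there is }g\in\partial\varphi(z)\text{ such that }\langle g,y-z\rangle\ge0\quad\forall\,y\in K_i.\tag{2}$$

The next lemma is a quantitative form of [18, Remark 3.1].

**Lemma 2.1** *Let $\varphi$ be convex on a convex set $Z$ of diameter at most $R$, let $z\in Z$ and let $0\le\varepsilon\le1$. If $\varphi(z)\le\varphi(y)+\frac\alpha2\|y-z\|^2+\varepsilon$ for all $y\in Z$, then*

$$\varphi(z)\le\varphi(y)+\Big(1+\frac{\alpha R^2}{2}\Big)\sqrt\varepsilon\qquad\forall\,y\in Z.$$

*Proof* Apply the assumption at $z+t(y-z)$, where $0<t\le1$. Convexity gives $\varphi(z)-\varphi(y)\le\varepsilon/t+\alpha tR^2/2$. Take $t=\sqrt\varepsilon$, or let $t\to0$ if $\varepsilon=0$. $\square$

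Consequently, for every $\alpha\ge 0$, a sequence $(u^m)$ in $K$ is $\alpha$-approximating if and only if $r(u^m,K)\to0$.

## 3 Existence of Nash equilibria

Throughout this section $Y$ is a box, all other boxes are contained in $Y$, and $\Phi_i(z,y)=J_i(y,z_{-i})$.

**Definition 3.1** *Let $I\subseteq N$ and let $P$ and $Q$ be finite boxes. A point $z\in Y$ is of type $(I,P)$ against $Q$ if:*

(i) *for $i\in I$, one has $z_i\in P_i$ and $\Phi_i(z,z_i)\le\Phi_i(z,y)$ for all $y\in Q_i$;*

(ii) *for $j\notin I$, there is a subgradient $g_j$ of $\Phi_j(z,\cdot)$ at $z_j$ such that $\langle g_j,y-z_j\rangle>0$ for all $y\in Q_j$.*

Thus the players in $I$ stay in $P$ and gain nothing by deviating to $Q$, while the others strictly lose by doing so. The property persists when $Q$ is made smaller.

The following lemma is the main step. Adding a fictitious player is a device that goes back to Arrow and Debreu [3]. Here that player chooses a ranking.

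**Lemma 3.1** *Let $Q^0\subseteq Q^1\subseteq\dots\subseteq Q^{n+1}$ be finite boxes. There are a set $I\subseteq N$, of cardinality $k$ say, and a point of type $(I,Q^k)$ against $Q^{k+1}$.*

*Proof* For $\tau=l+\theta\in[1,n]$, with $l$ an integer and $0\le\theta<1$, define

$$p_i(\tau,y)=(1-\theta)\,d(y,Q_i^{l})^2+\theta\,d(y,Q_i^{l+1})^2,\qquad y\in E_i.$$

This function is continuous in $(\tau,y)$ and convex in $y$. Moreover,

$$0\le p_i(\tau,y)\le d\big(y,Q_i^{\lfloor\tau\rfloor}\big)^2,\qquad p_i(\tau,y)=0\iff y\in Q_i^{\lfloor\tau\rfloor}.\tag{3}$$

Let $\Pi\subseteq\mathbb R^n$ be the convex hull of the permutations of $(1,\dots,n)$. To $(z,t)\in Q^{n+1}\times\Pi$ associate the set

$$\prod_{i\in N}\ \operatorname*{argmin}_{y\in Q_i^{n+1}}\big(\Phi_i(z,y)+p_i(t_i,y)\big)\ \times\ \operatorname*{argmax}_{\pi\in\Pi}\ \sum_{i\in N}\pi_i\,p_i(t_i,z_i).$$

By (H1) and (H2), this mapping has nonempty convex values and closed graph. Its domain is compact, convex and finite dimensional, so Kakutani's theorem provides a fixed point $(z,t)$. Put

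$$\rho_i=p_i(t_i,z_i),\qquad I=\{i:\rho_i=0\},\qquad k=|I|.$$

The point $t$ is a convex combination of permutations $\pi$, each of which maximizes $\sum_i\pi_i\rho_i$. Such a permutation satisfies $\pi_i<\pi_j$ whenever $i\in I$ and $j\notin I$. Otherwise, exchanging these two entries would increase the sum by $(\pi_i-\pi_j)\rho_j>0$. Each of these permutations therefore gives the ranks $1,\dots,k$ to the players in $I$, and

$$t_i\le k\quad(i\in I),\qquad t_j\ge k+1\quad(j\notin I).\tag{4}$$

Let $i\in I$. By (3) and (4), $z_i\in Q_i^{\lfloor t_i\rfloor}\subseteq Q_i^k$ and $p_i(t_i,y)\le\|y-z_i\|^2$. Hence

$$\Phi_i(z,z_i)\le\Phi_i(z,y)+\|y-z_i\|^2\qquad\forall\,y\in Q_i^{n+1}.$$

Lemma 2.1 with $\varepsilon=0$ removes the quadratic term, which proves (i).

Let $j\notin I$. By (2) and the sum rule, there are subgradients $g_j$ of $\Phi_j(z,\cdot)$ and $h_j$ of $p_j(t_j,\cdot)$ at $z_j$ such that $\langle g_j+h_j,y-z_j\rangle\ge0$ on $Q_j^{n+1}$. If $y\in Q_j^{k+1}$, then $p_j(t_j,y)=0$ by (3) and (4). Therefore

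$$\langle g_j,y-z_j\rangle\ge-\langle h_j,y-z_j\rangle\ge\rho_j>0,$$

which proves (ii). $\square$

**Lemma 3.2** *There are $I\subseteq N$ and a finite box $P$ such that, for every finite box $Q$, some point is of type $(I,P)$ against $Q$.*

*Proof* Suppose not. Then for each pair $(I,P)$ there is a finite box $Q(I,P)$ against which no point is of type $(I,P)$. The same holds against every larger finite box.

Choose any finite box $Q^0$. For $k=0,\dots,n$, choose a finite box $Q^{k+1}$ containing $Q^k$ and the finitely many boxes $Q(I,Q^k)$ with $|I|=k$. This chain contradicts Lemma 3.1. $\square$

**Theorem 3.1** *Assume (H1) and (H2). There is a point $u\in Y$ with the following property: for every finite box $C\subseteq Y$, there are a box $K$ with $C\subseteq K\subseteq Y$ and a sequence $(z^m)$ such that*

$$z^m\in\mathcal N(K)\quad\forall\,m,\qquad z^m\rightharpoonup u.$$

*If $u\notin\mathcal N(Y)$, the sequence can be chosen so that, for some player $j$,*

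$$\Phi_j(z^m,z_j^m)<\Phi_j(z^m,z_j^l)\qquad\text{whenever }l\ne m.\tag{5}$$

*Proof* Take $(I,P)$ from Lemma 3.2. For every finite box $Q$, choose a point $z^Q$ of type $(I,P)$ against $Q$. The finite boxes are directed by inclusion and $Y$ is weakly compact, so the net $(z^Q)$ has a weak cluster point $u\in Y$.

If $I=N$, the net lies in the finite dimensional compact set $P$. For each $y\in Y_i$, the inequality $\Phi_i(z^Q,z_i^Q)\le\Phi_i(z^Q,y)$ holds for all sufficiently large $Q$. By (H2), $u\in\mathcal N(Y)$, and we can take $K=Y$ and $z^m=u$.

Now let $I\ne N$. Enlarge $C$ so that it contains $P$ and $u$. We construct inductively points $z^m=z^{Q^m}$, with subgradients $g_j^m$ as in Definition 3.1, and finite subsets $F_m$ of the unit ball of $E^*$.

Suppose that these objects have been chosen for all indices $l<m$. Let $V_m$ be the set of $v\in E$ such that

$$\langle g_j^l,v_j-z_j^l\rangle>0\quad(j\notin I,\ l<m),\qquad|\langle\xi,v-u\rangle|<\frac1m\quad(\xi\in F_l,\ l<m).$$

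This set is weakly open. It contains $u$, because $u\in C\subseteq Q^l$ for $l<m$. Since $u$ is a cluster point, there is a finite box $Q^m$ such that

$$C\cup\{z^1,\dots,z^{m-1}\}\subseteq Q^m,\qquad z^m:=z^{Q^m}\in V_m.$$

Then choose $F_m$ so that $\|h\|\le2\max_{\xi\in F_m}\langle\xi,h\rangle$ for all $h$ in the span of $z^1-u,\dots,z^m-u$.

Define

$$K_i=C_i\quad(i\in I),\qquad K_j=\overline{\operatorname{conv}}\big(C_j\cup\{z_j^l:l\ge1\}\big)\quad(j\notin I).$$

We claim that $z^m\in\mathcal N(K)$ for every $m$. For $i\in I$, we have $z_i^m\in P_i\subseteq K_i\subseteq Q_i^m$, so $z_i^m$ minimizes $\Phi_i(z^m,\cdot)$ on $K_i$. For $j\notin I$, the inequality

$$\langle g_j^m,y-z_j^m\rangle>0$$

holds for $y\in C_j$ and for $y=z_j^l$ with $l<m$, because these points belong to $Q_j^m$. It also holds for $y=z_j^l$ with $l>m$, because $z^l\in V_l$. Hence $\langle g_j^m,y-z_j^m\rangle\ge0$ on $K_j$, and (2) proves the claim. The strict inequalities also give (5).

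It remains to prove weak convergence, for which we use Whitley's argument [26]. Let $v$ be a weak cluster point of $(z^m)$. Then $v-u$ belongs to the closed span of the vectors $z^m-u$, and it is annihilated by $F=\bigcup_mF_m$. For $h$ in the span of these vectors,

$$\|h\|\le2\sup_{\xi\in F}\langle\xi,h-(v-u)\rangle\le2\|h-(v-u)\|.$$

Letting $h\to v-u$ gives $v=u$. Since $Y$ is weakly compact, $z^m\rightharpoonup u$. $\square$

**Theorem 3.2** *Assume (H1) and (H2). Suppose that there is a finite box $C^0\subseteq Y$ such that the possibly empty set $\mathcal N(K)$ is sequentially weakly closed for every box $K$ with $C^0\subseteq K\subseteq Y$. Then $\Gamma(Y)$ has a Nash equilibrium.*

*Proof* Let $u$ be the point of Theorem 3.1, and let $y\in Y$. Apply that theorem with $C=C^0\vee y$. The resulting set $\mathcal N(K)$ is sequentially weakly closed, so it contains $u$. Since $y\in K$, we have $\Phi_i(u,u_i)\le\Phi_i(u,y_i)$ for every $i$. The point $u$ does not depend on $y$, so $u\in\mathcal N(Y)$. $\square$

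The first consequence is that nonexistence is always accompanied by unbounded multiplicity in subgames.

**Corollary 3.1** *Assume (H1) and (H2), and suppose that $\Gamma(Y)$ has no equilibrium. Then, for every finite box $C\subseteq Y$:*

(i) *some subgame whose box contains $C$ has infinitely many equilibria;*

(ii) *for every integer $q$, some subgame on a finite box containing $C$ has at least $q$ equilibria.*

*On the other hand, if every subgame $\Gamma([u,v])$ with $u,v\in Y$ has at most one equilibrium, then $\Gamma(Y)$ has exactly one.*

*Proof* If $\mathcal N(Y)=\emptyset$, the points $z^m$ in Theorem 3.1 are distinct by (5). This gives (i). Applying (1) to $C\vee z^1\vee\dots\vee z^q$ gives (ii). Likewise $\Gamma([z^1,z^2])$ has two equilibria, which proves existence in the last assertion. Uniqueness follows from (1). $\square$

Next, an a priori estimate for the difference of two equilibria implies existence, as in the Fredholm alternative. When $J_i$ is Gâteaux differentiable with respect to $u_i$, we denote this derivative by $A_iu$.

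**Corollary 3.2** *Let the costs be continuous on $E$ and satisfy (H1). Let $B$ be a compact linear operator from $E$ to a Banach space. Suppose that*

$$\|u-v\|\le\|B(u-v)\|\tag{6}$$

*whenever $u$ and $v$ are equilibria of the same subgame of $\Gamma(Y)$. Then $\mathcal N(Y)$ is nonempty and strongly compact. This applies, in particular, if the derivatives $A_i$ exist and*

$$\max_{i\in N}\ \langle A_iu-A_iv,u_i-v_i\rangle>0\quad\text{for all }u,v\in Y\text{ with }\|B(u-v)\|<\|u-v\|.\tag{7}$$

*Proof* By (6) and the compactness of $B$, a weakly convergent sequence in $\mathcal N(K)$ is a Cauchy sequence. By continuity, its limit belongs to $\mathcal N(K)$. Hence each $\mathcal N(K)$ is sequentially weakly closed and strongly compact, and Theorem 3.2 applies.

Two equilibria of the same subgame satisfy $\langle A_iu-A_iv,u_i-v_i\rangle\le0$ for every $i$, by (2). Thus (7) implies (6). $\square$

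For $B=0$, condition (7) is the block $P$-property known from finite dimensions [10, 21]. In general it allows several equilibria, and it requires no uniform lower bound.

Weak closedness is also the exact condition under which one can always optimize over the equilibria.

**Corollary 3.3** *Under (H1) and (H2), the following are equivalent:*

(i) *$\mathcal N(K)$ is sequentially weakly closed for every box $K\subseteq Y$;*

(ii) *the problem $\min_{u\in\mathcal N(K)}f(u)$ has a solution for every box $K\subseteq Y$ and every continuous convex $f:E\to\mathbb R$.*

*Proof* Under (i), each $\mathcal N(K)$ is weakly sequentially compact, and it is nonempty by Theorem 3.2 applied to $K$. Since $f$ is weakly lower semicontinuous, (ii) follows.

Conversely, let $u^m\in\mathcal N(K)$ and $u^m\rightharpoonup u$. Let $E_0$ be the closed span of the sequence. Choose functionals $\xi_k$ in the unit ball of $E^*$ that separate the points of $E_0$, and put

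$$f(v)=d(v,E_0)+\sum_{k\ge1}2^{-k}|\langle\xi_k,v-u\rangle|.$$

This function is continuous, convex and nonnegative, and it vanishes only at $u$. Since $f(u^m)\to0$, (ii) gives $u\in\mathcal N(K)$. $\square$

**Remark 3.1** The proofs of Lemmas 3.1 and 3.2, Theorems 3.1 and 3.2, and Corollary 3.1 use only two properties of $\Phi_i$. It is convex and continuous in $y\in E_i$, and it is continuous on $Q\times Q_i$ for every finite box $Q\subseteq Y$. Its independence of $z_i$ plays no role. Taking $\Phi_i(z,y)=\langle A_iz,y\rangle$, we obtain the same results for the variational inequality

$$u\in K,\qquad\langle Au,v-u\rangle\ge0\quad\forall\,v\in K,$$

for any operator $A:Y\to E^*$ that is weakly continuous on finite boxes. This includes the case $n=1$.

**Remark 3.2** The closedness hypothesis holds in each classical case mentioned in the Introduction.

- Suppose that $\sum_iJ_i$ is weakly lower semicontinuous and each $J_i(y,\cdot)$ is weakly upper semicontinuous. Then the inequalities $\sum_iJ_i(u)\le\sum_iJ_i(y_i,u_{-i})$, $y\in K$, define a weakly closed set.
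- In a two-person zero-sum game, the saddle points form a closed convex set.
- For a monotone operator, the solution set is closed and convex by Minty's lemma.
- Let $A$ be pseudomonotone in the sense of Brezis, and let $u^m\rightharpoonup u$ be solutions on $K$. Then $\langle Au^m,u^m-u\rangle\le0$, so $\langle Au,u-v\rangle\le\liminf_m\langle Au^m,u^m-v\rangle\le0$ for all $v\in K$.

Multiplying the operators $A_i$ by positive weights changes none of the solution sets.

**Example 3.1** Let $Y_1=Y_2$ be the unit ball of $\ell^2$. Following Kakutani [13], consider the self-mapping of this ball given by

$$G(a)=\Big(\tfrac12(1-\|a\|^2),a_1,a_2,\dots\Big).$$

Let $J_1(u)=\|u_1-G(u_2)\|^2$ and $J_2(u)=\|u_2-u_1\|^2$. An equilibrium would give a fixed point of $G$. All its coordinates would be equal, hence zero, but $G(0)\ne0$. So $\mathcal N(Y)=\emptyset$.

If both players are restricted to the first $k$ coordinates, there is exactly one equilibrium. Its first $k$ coordinates all equal the positive root of $kc^2+2c=1$. Uniqueness along a single exhausting sequence of subgames is therefore not sufficient for existence.

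**Example 3.2** Let $Y_1$ be the unit ball of $\ell^2$, let $Y_2=[0,1]$, and put

$$J_1(u)=\sum_{k\ge1}2^{-k}u_{1,k}^2,\qquad J_2(u)=\big(u_2-\|u_1\|^2\big)^2.$$

Every subgame has exactly one equilibrium. If $(e_m)$ is the canonical basis, the sequence $(e_m,1)$ is $\alpha$-approximating, but its weak limit $(0,1)$ is not an equilibrium. Thus the hypothesis of Theorem 3.2 does not allow passage to the limit along approximate equilibria.

## 4 $\alpha$-Well-posedness for Nash equilibrium problems

When the metric conditions of [18, Theorems 3.1 and 3.2] are imposed on all subgames, the requirement $N_{\alpha,\varepsilon}\ne\emptyset$ can be omitted.

**Theorem 4.1** *Assume (H1) and (H2). Let $Y$ be a box and let $\alpha\ge0$.*

(i) *All subgames of $\Gamma(Y)$ are $\alpha$-well-posed if and only if*
$$\lim_{\varepsilon\to0}\operatorname{diam}N_{\alpha,\varepsilon}(K)=0\quad\text{for every box }K\subseteq Y.$$

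(ii) *If the costs are continuous on $Y$, all subgames of $\Gamma(Y)$ are $\alpha$-well-posed in the generalized sense if and only if*
$$\lim_{\varepsilon\to0}\mu\big(N_{\alpha,\varepsilon}(K)\big)=0\quad\text{for every box }K\subseteq Y.$$

*Proof* Necessity is standard. If the diameters stay above some $\delta>0$, there are two $\alpha$-approximating sequences whose corresponding terms are more than $\delta$ apart. If the measures stay above $\delta$, we can choose $u^m\in N_{\alpha,1/m}(K)$ at distance greater than $\delta/3$ from all preceding terms. In each case the stated well-posedness fails.

Under the condition in (i), every $\mathcal N(K)$ has at most one point. By Theorem 3.2 it has exactly one, say $u_K$. An $\alpha$-approximating sequence then satisfies $\|u^m-u_K\|\le\operatorname{diam}N_{\alpha,\varepsilon_m}(K)\to0$.

Under the condition in (ii), every $\mathcal N(K)$ is closed and totally bounded, hence compact and weakly closed. By Theorem 3.2 it is nonempty. An $\alpha$-approximating sequence eventually lies in each $N_{\alpha,\varepsilon}(K)$, so its range is totally bounded. Its strong cluster points are equilibria, by continuity and Lemma 2.1. $\square$

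To identify the well-posed games in terms of their costs, we strengthen (H2) to:

(H3) each $J_i$ is uniformly continuous on bounded subsets of $E$.

Under (H1) and (H3), the costs are bounded on bounded sets, and hence so are their partial subgradients. From now on, boxes are arbitrary boxes of $E$. Consider the following conditions:

(S) if $u^m\rightharpoonup u$ and $r(u^m,[u,u^m])\to0$, then $u^m\to u$;

(W) if $C$ is a finite box, $u^m\rightharpoonup u\in C$ and $r(u^m,C\vee u^m)\to0$, then $u\in\mathcal N(C)$.

In these conditions the box changes with $m$. The next lemma replaces it with a fixed box.

**Lemma 4.1** *Assume (H1) and (H3). Let $C$ be a finite box, let $u^m\rightharpoonup u\in C$, and suppose that $r(u^m,C\vee u^m)\to0$. After passing to a subsequence, there are a box $K\supseteq C$ and points $v^m\in K$ such that $\|v^m-u^m\|\to0$ and $r(v^m,K)\to0$.*

*Proof* Put $\varepsilon_m=r(u^m,C\vee u^m)$. Let $y_i^m$ minimize $J_i(\cdot,u_{-i}^m)$ on $(C\vee u^m)_i$, and let $g_i^m$ be the subgradient given by (2). Then

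$$\langle g_i^m,y-y_i^m\rangle\ge0\qquad\forall\,y\in C_i\cup\{u_i^m\},\tag{8}$$

$$J_i(y,u_{-i}^m)\ge J_i(u^m)-\varepsilon_m+\langle g_i^m,y-y_i^m\rangle\qquad\forall\,y\in E_i.\tag{9}$$

There is a constant $L$ with $\|g_i^m\|\le L$, so we may assume that $g_i^m\rightharpoonup g_i$. Choose $b_i\in E_i$ with $\langle g_i,b_i\rangle=1$ if $g_i\ne0$, and put $b_i=0$ otherwise. Define

$$v_i^m=u_i^m-\langle g_i,u_i^m-u_i\rangle\,b_i.$$

Then $\|v^m-u^m\|\to0$ and $\langle g_i,v_i^m-u_i\rangle=0$. For fixed $l$, both $\langle g_i^m,v_i^l-u_i\rangle$ and $\langle g_i^l,v_i^m-u_i\rangle$ tend to zero as $m\to\infty$. By choosing a subsequence inductively and relabelling it, we obtain

$$|\langle g_i^m,v_i^l-u_i\rangle|\le\frac1{\max\{l,m\}}\qquad(l\ne m,\ i\in N).\tag{10}$$

Let $K_i=\overline{\operatorname{conv}}(C_i\cup\{v_i^l:l\ge1\})$. Since $u_i\in C_i$, inequalities (8) and (10) show that $\langle g_i^m,y-y_i^m\rangle$ is:

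- nonnegative for $y\in C_i$;
- at least $-1/m$ for $y=v_i^l$ with $l\ne m$;
- at least $-L\|v^m-u^m\|$ for $y=v_i^m$.

By (9), $r(u^m,K)\le\varepsilon_m+1/m+L\|v^m-u^m\|$. Now (H3) gives $r(v^m,K)\to0$. $\square$

**Theorem 4.2** *Assume (H1) and (H3). For $\alpha\ge0$ and $\sigma\in\{s,w\}$, the following are equivalent:*

(i) *for every box $K\subseteq E$, each $\alpha$-approximating sequence, if there is any, has a subsequence $\sigma$-converging to a point of $\mathcal N(K)$;*

(ii) *every $\Gamma(K)$ is $\alpha$-well-posed in the generalized sense with respect to $\sigma$;*

(iii) *(S) holds if $\sigma=s$, and (W) holds if $\sigma=w$.*

*In particular, (S) implies (W).*

*Proof* A sequence of equilibria is $\alpha$-approximating. Hence (i) makes every $\mathcal N(K)$ sequentially weakly closed, and Theorem 3.2 gives (ii). Clearly (ii) implies (i).

Assume (i) with $\sigma=s$, and let $(u^m)$ be as in (S). Apply Lemma 4.1, with $C=\{u\}$, to an arbitrary subsequence. The resulting sequence $(v^m)$ has a strongly convergent subsequence, whose limit must be $u$. So every subsequence of $(u^m)$ has a further subsequence converging strongly to $u$, and (S) holds.

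Assume (i) with $\sigma=w$, and let $(u^m)$ and $C$ be as in (W). Lemma 4.1 gives an $\alpha$-approximating sequence $v^m\rightharpoonup u$ on a box $K\supseteq C$. Thus $u\in\mathcal N(K)$, and $u\in\mathcal N(C)$ by (1).

Finally, assume (iii) and let $(u^m)$ be $\alpha$-approximating for $\Gamma(K)$. Pass to a subsequence with $u^m\rightharpoonup u\in K$. For every $y\in K$,

$$0\le r(u^m,[u,y]\vee u^m)\le r(u^m,K)\to0.$$

Under (W), we get $u\in\mathcal N([u,y])$ for every $y\in K$, so $u\in\mathcal N(K)$. Under (S), the choice $y=u$ gives $u^m\to u$, and $u\in\mathcal N(K)$ by continuity. $\square$

**Remark 4.1** Suppose that the derivatives $A_i$ exist and are uniformly continuous on bounded sets. Let $u^m\rightharpoonup u$ and put $a_i^m=\langle A_iu^m,u_i^m-u_i\rangle$. For $0<t\le1$,

$$t\big(a_i^m-\omega(t)\big)\le J_i(u^m)-J_i\big(u_i^m+t(u_i-u_i^m),u_{-i}^m\big)\le t\,a_i^m,$$

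where $\omega$ does not depend on $m$ and $\omega(t)\to0$ as $t\to0$. Hence (S) is equivalent to

$$u^m\rightharpoonup u,\quad\limsup_m\ \langle A_iu^m,u_i^m-u_i\rangle\le0\ \ \forall\,i\in N\quad\Longrightarrow\quad u^m\to u.\tag{11}$$

This is Browder's condition $(S)_+$ [5], with the inequality imposed for each player instead of for the sum.

For quadratic games, (11) forces the existence of weights of the kind introduced by Rosen [24].

**Proposition 4.1** *Let the $E_i$ be Hilbert spaces, and give $E$ its Hilbert norm. Let the costs be continuous quadratic polynomials satisfying (H1), and write $A_iu=(Mu)_i-c_i$ with $M$ linear. Then all games $\Gamma(K)$ are $\alpha$-well-posed in the generalized sense if and only if there are $\lambda_1,\dots,\lambda_n,\beta>0$ and a compact linear operator $B$ on $E$ such that*

$$\sum_{i\in N}\lambda_i\langle(Mh)_i,h_i\rangle+\langle Bh,h\rangle\ge\beta\|h\|^2\qquad\forall\,h\in E.\tag{12}$$

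*Proof* Put $q_i(h)=\langle(Mh)_i,h_i\rangle$ and $q=(q_1,\dots,q_n)$. Let $Z\subseteq\mathbb R^n$ be the set of limits of $q(h^m)$ along weakly null sequences of unit vectors. If $h^m=u^m-u\rightharpoonup0$, then $\langle A_iu^m,h_i^m\rangle=q_i(h^m)+o(1)$. Thus (11) says exactly that $Z$ does not meet the nonpositive orthant. By Theorem 4.2, it suffices to show that this is equivalent to (12).

If (12) holds, then $\lambda\cdot\zeta\ge\beta$ for all $\zeta\in Z$, so $Z$ misses that orthant.

For the converse, we recall why $Z$ is compact and convex (compare [16]). It is bounded. It is closed by a diagonal argument, since countably many sequences lie in a separable subspace. Let $(h^m)$ and $(k^m)$ generate two points of $Z$. After replacing $(k^m)$ by a subsequence, $\langle h^m,k^m\rangle$ and all mixed terms of the forms $q_i$ tend to zero. The vectors $\sqrt\theta\,h^m+\sqrt{1-\theta}\,k^m$, once normalized, then generate the corresponding convex combination.

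If $Z$ misses the nonpositive orthant, separation gives $\lambda\ge0$ such that $\lambda\cdot\zeta$ has a positive lower bound on $Z$. Since $Z$ is bounded, we can arrange that all $\lambda_i>0$ and $\lambda\cdot\zeta\ge2\beta>0$ on $Z$. If $Z$ is empty, any positive $\lambda_i$ and $\beta$ will do.

Let $H$ be the self-adjoint operator with $\langle Hh,h\rangle=\lambda\cdot q(h)$. Its spectral subspace for $(-\infty,\beta]$ is finite dimensional, since an orthonormal sequence in it would yield $\zeta\in Z$ with $\lambda\cdot\zeta\le\beta$. Taking for $B$ the orthogonal projection onto this subspace, multiplied by $\beta+\|H\|$, gives (12). $\square$

**Example 4.1** For nonquadratic games such weights need not exist. On $\ell^2\times\ell^2$, let

$$J_1(u)=\tfrac12\|u_1\|^2,\qquad J_2(u)=\tfrac12\|u_2-R(u_1)\|^2,$$

where $R(a)=a/\|a\|^{1/2}$ and $R(0)=0$. In (11), the first inequality gives $u_1^m\to u_1$, and the second then gives $u_2^m\to u_2$. So (S) holds. However, along $u^m=(t^2e_m,\,te_m/2)\rightharpoonup0$,

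$$\sum_i\lambda_i\langle A_iu^m,u_i^m\rangle=\lambda_1t^4-\tfrac14\lambda_2t^2,$$

which is negative for small $t>0$. Hence no positive constant weights make the operator monotone, of class $(S)_+$, or pseudomonotone in the sense of Brezis.

## 5 $\alpha$-Well-posedness for optimization problems with Nash equilibrium constraints

Let $(X,d)$ be a compact metric space, with topology $\tau$. We assume:

(H4) each $J_i:X\times E\to\mathbb R$ is convex in $u_i$ and uniformly continuous on $X\times Z$ for every bounded $Z\subseteq E$.

A subscript $x$ indicates that the costs are $J_i(x,\cdot)$. A mapping $Q$ from $X$ to the boxes of $E$ is *admissible* if it has bounded range and is Mosco continuous. The latter means that, whenever $x_m\to x$:

- if $u^m\in Q(x_m)$ and $u^m\rightharpoonup u$, then $u\in Q(x)$;
- every point of $Q(x)$ is the strong limit of a sequence of points $y^m\in Q(x_m)$.

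These are the conditions on the constraints in [18, Theorem 4.3]. Put $T(x)=\mathcal N_x(Q(x))$.

Call a sequence $(x_m,u^m)$ *$\alpha$-feasible* if $u^m\in N_{\alpha,\varepsilon_m}(Q(x_m))$ for the costs $J_i(x_m,\cdot)$ and some $\varepsilon_m\to0$. The definitions of [18] can then be stated as follows.

**Definition 5.1** *The family $\{\Gamma_x(Q(x))\}$ is parametrically $\alpha$-well-posed in the generalized sense with respect to $\sigma$ if:*

(i) *$T(x)\neq\emptyset$ for every $x\in X$;*

(ii) *whenever $(x_m,u^m)$ is $\alpha$-feasible and $x_m\to x$, a subsequence of $(u^m)$ $\sigma$-converges to a point of $T(x)$.*

**Definition 5.2** *An $\alpha$-feasible sequence is $\alpha$-approximating for (OPNEC) if*

$$\limsup_m f(x_m,u^m)\le\inf_{x\in X}\ \inf_{u\in T(x)}f(x,u).$$

*The problem (OPNEC) is $\alpha$-well-posed in the generalized sense with respect to $\sigma$ if it has a solution and every such sequence has a subsequence $(\tau\times\sigma)$-converging to a solution.*

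**Theorem 5.1** *Let $X$ be a compact metric space and assume (H4). For $\alpha\ge0$ and $\sigma\in\{s,w\}$, the following are equivalent:*

(i) *for every $x\in X$, the costs $J_i(x,\cdot)$ satisfy (S) if $\sigma=s$, and (W) if $\sigma=w$;*

(ii) *for every admissible $Q$, the family $\{\Gamma_x(Q(x))\}$ is parametrically $\alpha$-well-posed in the generalized sense with respect to $\sigma$;*

(iii) *for every admissible $Q$ and every sequentially $(\tau\times\sigma)$-lower semicontinuous $f:X\times E\to\mathbb R$, the problem (OPNEC) is $\alpha$-well-posed in the generalized sense with respect to $\sigma$.*

*Proof* Assume (i). By Theorem 4.2, $T(x)\ne\emptyset$ for every $x$, and (W) holds for either choice of $\sigma$. Let $(x_m,u^m)$ be $\alpha$-feasible with $x_m\to x$. Lemma 2.1 and (H4) give

$$r_x(u^m,Q(x_m))\to0.$$

Pass to a subsequence such that $u^m\rightharpoonup u$. Then $u\in Q(x)$.

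Fix $y\in Q(x)$, and choose $\bar u^m,y^m\in Q(x_m)$ with $\bar u^m\to u$ and $y^m\to y$. Since $Q_i(x_m)$ is convex, each point of the $i$th factor of $[u,y]\vee u^m$ lies within $\max\{\|\bar u^m-u\|,\|y^m-y\|\}$ of $Q_i(x_m)$. By (H4),

$$r_x(u^m,[u,y]\vee u^m)\to0.$$

Condition (W) gives $u\in\mathcal N_x([u,y])$. As $y$ is arbitrary, $u\in T(x)$. If $\sigma=s$, the choice $y=u$ and condition (S) give $u^m\to u$. This proves (ii).

Assume (ii). Since $X$ is compact, every $\alpha$-approximating sequence for (OPNEC) has a subsequence $(\tau\times\sigma)$-converging to a point of the graph of $T$. By lower semicontinuity, that point solves (OPNEC). Such sequences exist, because any minimizing sequence for $f$ on the nonempty graph of $T$ is one. This proves (iii).

Assume (iii). Fix $x\in X$, a box $K$ and an $\alpha$-approximating sequence $(u^m)$ for $\Gamma_x(K)$. Take $Q\equiv K$ and $f(x',u)=d(x',x)$. Then $(x,u^m)$ is $\alpha$-approximating for (OPNEC), so a subsequence of $(u^m)$ $\sigma$-converges to a point of $\mathcal N_x(K)$. Theorem 4.2 gives (i). $\square$

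**Remark 5.1** Under these conditions, the words "in the generalized sense" can be omitted in (ii) when every $T(x)$ is a singleton, and in (iii) when (OPNEC) has a unique solution.

**Remark 5.2** Suppose that the derivatives are uniformly continuous on bounded sets. Then strong monotonicity on $E$ implies (11), and monotonicity on $E$ implies (W), by the estimate in Remark 4.1 and Minty's lemma. In the setting of (H4), conditions (S) and (W) are therefore the exact replacements for the two monotonicity assumptions in [18, Theorems 4.3 and 4.4]. No restriction on $\alpha$ and no coercivity of $f$ in $u$ are needed.

## 6 Conclusions

For games satisfying (H1) and (H2) on bounded closed convex sets of reflexive spaces, weak closedness of the equilibrium sets of all subgames implies that these sets are nonempty. The existence requirement in $\alpha$-well-posedness is therefore redundant when the convergence requirement is imposed on all subgames. For uniformly continuous costs and a compact parameter space, conditions (S) and (W) characterize generalized $\alpha$-well-posedness under all admissible constraints, for parametric games and for (OPNEC). None of these theorems requires differentiable costs.

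The characterizations concern all constraints at once. We do not claim that the conditions are necessary for existence or well-posedness on one given box. Unbounded strategy sets and social Nash equilibria, where the constraints depend on the other players' choices, are not covered.
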